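# The Cost of Calibrating Arbitrary Test Statistics in a Likelihood-Free Inference Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist likelihood-free inference calibrates a learned test statistic on simulations that are run once and then serve every parameter value. The calibration is meant to work however badly the statistic was learned. We ask what this costs when the data consist of $n$ independent observations. Suppose that the simulator is $s$ times differentiable in a $d$-dimensional parameter, with $s\ge2$, and that the statistic is a black box which may be evaluated $T$ times per tested value. We prove that, at fixed accuracy, the minimax number of simulator calls is of order
$$n^{1+d/(2s)}+n\,(n/\log T)^{d/4}.$$
Methods that keep simulated data sets intact, such as quantile regression of the statistic, need order $n^{1+d/2}$. The optimum is attained by `REX` (Recombination and EXtrapolation), which assembles data sets from draws made at different parameter values and extrapolates in the mixing weights. The lower bound allows adaptive procedures and already holds for `ACORE` statistics. Smoothness beyond second order therefore lowers the exponent of the simulation cost, but only at the price of superpolynomially many evaluations.

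## 1 Introduction

A confidence set is only as reliable as the null distributions used to build it. In likelihood-free inference (LFI), the model is available through a forward simulator alone, so these distributions must be estimated from synthetic data for a continuum of parameter values.

Dalmasso, Izbicki and Lee (2020) proposed `ACORE` for this task. It learns an odds function from single sample points and combines the odds of $n$ observations into a test statistic. It then simulates $B'$ data sets of size $n$, evaluates the statistic on each, and estimates critical values by quantile regression. This step accepts any statistic, and it consumes two resources: simulator calls and evaluations of the statistic. The authors are motivated by the cost of the first, while their runtime analysis is dominated by the second.

Their analysis assumes that the quantile regression is consistent. Whether it is depends on how the learned statistic varies with the parameter, which the user may not know. One would like a calibration that

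- assumes regularity of the *simulator* only;
- is *amortized*, so that one bank of simulations serves all parameter values and all future data;
- has guarantees free of the *dimension* of a sample point;
- uses as few *simulations* and *evaluations* as possible.

This paper determines how small the two budgets can be as $n$ grows, and at what rate one can be exchanged for the other.

Our starting point is that the $n$ points of a synthetic data set need not come from the same parameter value. Mixing draws from neighboring values cancels first-order bias. Higher-order cancellation requires negative mixing weights. We show that these are statistically harmless even in an $n$-fold product, and we identify their computational price. We contribute:

1. a calibration procedure with a finite-sample guarantee for every measurable statistic (Theorem 3.1);
2. a matching lower bound for all evaluation budgets, with no logarithmic gap (Theorem 3.3);
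3. a polynomial separation from procedures that keep their data sets intact (Proposition 2.2).

| Procedures | Evaluations per tested value | Minimax simulator calls |
|---|---|---|
| Intact data sets | unrestricted | $n^{1+d/2}$ |
| All | a large constant | $n^{1+d/4}$ |
| All | a power of $n$ | $n^{1+d/4}/(\log n)^{d/4}$ |
| All | $\exp(n^{1-2/s})$ or more | $n^{1+d/(2s)}$ |

*Table 1. Order of the cost of calibration at fixed accuracy, for $s>2$.*

### 1.1 Related Work

Dalmasso et al. (2024) extend `ACORE` and prove consistency of estimated critical values and p-values. Cabezas et al. (2024) obtain finite-sample coverage on cells of a partition and asymptotic coverage at each parameter value. Tang and Allen (2026) bound the coverage error of pooled calibration by the discrepancy between the pooled and true null distributions. The closest work on simulation budgets is Zhao (2026), who gives upper and lower bounds for calibration with nuisance parameters. These papers treat a whole data set as the unit of simulation, and their pointwise guarantees depend on regularity of the distribution of the statistic. Berns (2023) shares data sets across parameter values by importance sampling, which requires likelihood ratios.

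Several of our ingredients are familiar. Physicists interpolate distributions between parameter values (Baak et al., 2015) and resample pseudo-experiments from weighted events, where negative weights are a recognized obstacle (e.g., Agrawal et al., 2026). Our estimator is related to the conditional U-statistics of Stute (1991). The finite-sample bounds of Derumigny (2019) for these deteriorate exponentially in the order of the statistic, which here is $n$. We use the decomposition of Hoeffding (1948) and a tensorization argument standard in hypercontractivity (O'Donnell, 2014). Extrapolating from sampling schemes that can be run to one that cannot is the idea of SIMEX (Cook and Stefanski, 1994) and zero-noise extrapolation (Temme et al., 2017). Our first lower bound adapts the bump construction of nonparametric regression (Stone, 1980). The second hides a random set from an oracle, as in Svitkina and Fleischer (2011).

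**Novelty.** As far as we know, earlier work gives neither the optimal dependence on $n$ for arbitrary statistics nor a trade-off between the two budgets. All proofs are in the Supplementary Material.

**Notation.** Let $\Theta=[0,1]^d$. The simulator $F_\theta$ has a positive density $f_\theta$ with respect to a fixed $\sigma$-finite measure on a sample space $\mathcal X$, a Borel subset of some Euclidean space. The data $\mathcal D=(X_1,\dots,X_n)$ are i.i.d. A statistic is a measurable real function $\tau(\mathcal D;\theta_0)$, fixed before calibration, whose small values count against $\theta_0$. An *`ACORE` statistic* has the form
$$\tau(\mathcal D;\theta_0)=\sum_{i=1}^n\ell(X_i;\theta_0)-\sup_{\theta\in\Theta}\sum_{i=1}^n\ell(X_i;\theta),\tag{1}$$
where the estimated log odds $\ell$ need not be accurate. We write $Pg=\int g\,dP$.

## 2 Calibration and Its Costs

**Exact tests.** For $t\in\mathbb R$ and $v\in[0,1]$, let
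$$\phi_{t,v}(\mathcal D)=\mathbb I\{\tau(\mathcal D;\theta_0)<t\}+v\,\mathbb I\{\tau(\mathcal D;\theta_0)=t\},\qquad p_{\theta_0}(t,v)=F_{\theta_0}^n\phi_{t,v}.$$
Let $V$ be an independent uniform variable that breaks ties. Under $\theta_0$, the p-value $p_{\theta_0}(\tau(\mathcal D;\theta_0),V)$ is uniform. The *exact test* rejects when it is at most $\alpha$. The values that are not rejected form a confidence set with coverage $1-\alpha$.

**Smooth simulators.** Fix an integer $s\ge2$ and a number $L\ge1$.

**Assumption 2.1.** *For each $x$, the map $\theta\mapsto f_\theta(x)$ is $s$ times continuously differentiable. For all multi-indices with $1\le|k|\le s$,*
$$\big\|\partial_\theta^kf_\theta/f_{\theta'}\big\|_{L^{4s}(F_{\theta'})}\le L\qquad\text{whenever }\|\theta-\theta'\|_\infty\le1/L.$$

No smoothness in $x$ is required, and the Fisher information may vanish.

**Procedures.** An *$(N,T)$-procedure* first makes $N$ simulator calls. Each returns one fresh draw at a parameter value of its choice. It is then told $\theta_0$ and outputs a rejection region $\mathcal C\subset\mathbb R\times[0,1]$ for the pair $(\tau(\mathcal D;\theta_0),V)$. Over the two stages it may evaluate $\tau$ at $T$ arguments of its choice in $\mathcal X^n\times\Theta$. All choices may be adaptive and randomized, and other computation is free. The procedure knows $n,\mathcal X,d,s,L$ and $\alpha$, but has no further access to the simulator, the statistic or the observed data.

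The *calibration error* at $\theta_0$ is the probability that the procedure and the exact test reach different decisions. The probability is over the calibration, $V$ and $\mathcal D\sim F_{\theta_0}^n$. This error is an upper bound on
$$\mathbb E\,\big|\text{coverage at }\theta_0\text{ given the calibration}-(1-\alpha)\big|.$$
For a region $\{\tau<\widehat C\}$ the two are equal, because that region and the exact one are nested.

Fix $0<\varepsilon<\min(\alpha,1-\alpha)$. Larger errors can be achieved by a constant decision. Let $N^*(n,T)$ be the least $N$ such that, on every sample space, some $(N,T)$-procedure has error at most $\varepsilon$ for all $\theta_0$, all statistics and all simulators satisfying Assumption 2.1.

**Intact data sets.** A procedure *keeps its data sets intact* if it evaluates $\tau$ only on a list of at most $N/n$ data sets formed before $\theta_0$ is announced. Examples are Monte Carlo on a grid, pooling of simulated statistics, and Algorithm 2 of Dalmasso et al. (2020), for which $N=nB'$.

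**Proposition 2.2.** *Among procedures that keep their data sets intact, with $T$ unrestricted, the least $N$ achieving the guarantee above is of order $n^{1+d/2}$ as $n\to\infty$. Monte Carlo on a grid attains this order.*

## 3 `REX`: Calibration via Recombination and Extrapolation

### 3.1 Estimating Rejection Probabilities

**Simulating a bank.** Divide $\Theta$ into cubes of side $h$, where $1/h$ is an integer. In each cube place a product grid of $s^d$ nodes $\theta_j$, with $s$ equally spaced points per axis, endpoints included. At every node we simulate $R$ draws for each of the $n$ positions of a data set.

**Two sets of weights.** For $y\in[0,1]$, let $w^{(1)}_k(y)$, $k=0,\dots,s-1$, be the Lagrange basis polynomials for the points $k/(s-1)$. Put
$$\pi^{(1)}_k(y)=(1-y)^2\,\mathbb I\{k=0\}+y^2\,\mathbb I\{k=s-1\}+\frac{2y(1-y)}s.$$
These are probabilities on the same points, with mean $y$. Given $\theta_0$, rescale a cube containing it to $[0,1]^d$ and multiply the one-dimensional weights over the coordinates. This gives weights $w_j$ and $\pi_j$ on the nodes of that cube. The $w_j$ reproduce the value at $\theta_0$ of every polynomial of degree less than $s$, but may be negative. The $\pi_j$ are nonnegative and reproduce affine functions.

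There is a constant $\kappa=\kappa(d,s)$ with $|w_j|\le\kappa\pi_j$. Indeed, for interior $k$ the polynomial $w_k^{(1)}$ is divisible by $y(1-y)$. Also $w^{(1)}_0$ is divisible by $1-y$, while $\pi_0^{(1)}\ge2(1-y)/s$, and the other endpoint is symmetric. The weights
$$w_{j,z}=(1-z)\pi_j+zw_j$$
are therefore probabilities for $0\le z\le z_*:=1/(1+\kappa)$.

**Extrapolating.** We would like to resample with the weights at $z=1$. Sampling from their absolute values and tracking signs inflates each term by $(\sum_j|w_j|)^n$, which is typically exponential in $n$. Instead we resample at several $z\le z_*$ and extrapolate. All values of $z$ use the *same* bank, which prevents the extrapolation from amplifying the noise in the bank.

> **Algorithm 1** Estimate the p-value function at any $\theta_0\in\Theta$
>
> **Require:** simulator; statistic $\tau$; mesh $h$; positive integers $R,m,M$
>
> **Ensure:** estimate $\widehat p_{\theta_0}$
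>
> 1. Draw independent $X_{jir}\sim F_{\theta_j}$ for all nodes $j$, all $i\le n$ and all $r\le R$. This is done once.
> 2. Given $\theta_0$, compute the weights. Set $z_l=lz_*/m$ for $l=0,\dots,m$.
> 3. For each $l$, build $M$ data sets. Independently for each data set and position $i$, choose $j$ with probability $w_{j,z_l}$, choose $r$ uniformly, and put $X_{jir}$ in position $i$.
> 4. Evaluate $\tau(\cdot\,;\theta_0)$ on these data sets. Let $\widehat p_l(t,v)$ be the average of $\phi_{t,v}$ over batch $l$.
> 5. **Return** $\widehat p_{\theta_0}=\sum_l\lambda_l\widehat p_l$, clipped to $[0,1]$, where $\lambda_l=\prod_{k\ne l}(1-z_k)/(z_l-z_k)$.

**Theoretical guarantees.** The mesh controls both budgets.

**Theorem 3.1.** *There is a constant $C=C(d,s,L)$ with the following property. Let $n\ge1$, $0<\eta\le1/2$ and $\sqrt n\,h^s\le\eta/C$. Then $R,m,M$ can be chosen so that Algorithm 1 uses*
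$$N\le Cn\eta^{-2}h^{-d}\ \text{ simulator calls}\qquad\text{and}\qquad T\le\eta^{-C}e^{Cnh^4}\ \text{ evaluations},$$
*and, for every simulator satisfying Assumption 2.1, every statistic and all $\theta_0,t,v$,*
$$\mathbb E\big(\widehat p_{\theta_0}(t,v)-p_{\theta_0}(t,v)\big)^2\le\eta^2.$$

The algorithm can always be run with $s=2$, in which case $\pi=w$ and no extrapolation is needed. One batch of $O(\eta^{-2})$ data sets then suffices, an empirical quantile serves as the critical value, and $N=O((n/\eta^2)^{1+d/4})$. For $s>2$, the estimated p-value need not be monotone in $t$.

### 3.2 Confidence Sets

Inverting the estimated tests gives
$$\widehat R(\mathcal D)=\big\{\theta_0\in\Theta:\ \widehat p_{\theta_0}(\tau(\mathcal D;\theta_0),V)>\alpha\big\}.$$

**Corollary 3.2.** *In the setting of Theorem 3.1, the calibration error is at most $4\eta$ at every $\theta_0$. Under any distribution of the data and for any $0<\gamma<\alpha$, the probability of rejecting $\theta_0$ is at least that of the exact test of level $\alpha-\gamma$, minus $\eta^2/\gamma^2$.*

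In particular, if $4\eta<\alpha$, the threshold $\alpha-4\eta$ gives coverage at least $1-\alpha$ at every parameter value, with probability taken over both data and calibration.

### 3.3 Optimality for All Evaluation Budgets

Our main result says that no procedure improves on this trade-off.

**Theorem 3.3.** *There are positive constants $c,C,n_0,T_0$, depending only on $d,s,L,\alpha,\varepsilon$, such that for all $n\ge n_0$ and $T\ge T_0$,*
$$c\ \le\ \frac{N^*(n,T)}{n^{1+d/(2s)}+n\,(n/\log T)^{d/4}}\ \le\ C.$$
*Algorithm 1 attains the upper bound. The lower bound holds even if only `ACORE` statistics must be calibrated.*

The first term is statistical. It is needed for one fixed statistic, a truncated sample sum. With enough evaluations, an arbitrary statistic thus has the same worst-case simulation cost as that sum.

The second term is computational, and it arises even for densities that are quadratic polynomials in $\theta$. In our construction, a hidden half of the sample space is slightly overrepresented at $\theta_0$, by an amount of order $r^2$. It is not overrepresented at any parameter farther than $r$ from $\theta_0$. If the bank has few draws within that distance, a query resembles null data with probability at most about $e^{-cnr^4}$. A procedure must therefore have either $Nr^d\gtrsim n$ or $\log T\gtrsim nr^4$.

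## 4 Examples

The models studied by Dalmasso et al. (2020) satisfy Assumption 2.1 for every $s$, after rescaling the parameter to the unit cube.

**Poisson counts.** Let the means be affine in $\theta$ and bounded away from zero. Then $|\partial^k_\theta f_\theta(x)|/f_{\theta'}(x)\le C(1+|x|)^se^{C|x|}$, and the right side has uniformly bounded moments of every order. This covers their Poisson example, and their signal detection model when the background is bounded away from zero. In the latter $d=2$, so the guaranteed budgets are of order $n^2$ for grid Monte Carlo, $n^{3/2}$ for recombination alone and $n^{1+1/s}$ with extrapolation.

**Gaussian mixture.** The density of $\frac12\mathcal N(-\theta,1)+\frac12\mathcal N(\theta,1)$ relative to $\mathcal N(0,1)$ is $e^{-\theta^2/2}\cosh(\theta x)$, so the same envelope applies. Dalmasso et al. report undercoverage near $\theta=0$, where the components merge. The simulator remains smooth there, and Corollary 3.2 holds uniformly up to and including that point.

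## 5 Conclusions

We have determined, up to constants, the joint simulation and evaluation cost of amortized calibration for arbitrary statistics. Recombining draws reduces the simulation cost from $n^{1+d/2}$ to $n^{1+d/4}$ with a bounded number of evaluations per tested value. The exponent can be lowered further to $1+d/(2s)$, but it cannot be lowered at all with polynomially many evaluations.

The results are theoretical. The constants are not optimized and grow at least exponentially in $d$ in our upper bound, and $s$ and $L$ are taken as known. The lower bounds are worst-case and use contrived odds functions. They leave room for cheaper methods that exploit regular odds or the simulator's random seeds. It remains open whether the computational term persists when a procedure may include observed data points in its queries.

# Supplementary Material

## A Proofs of the Upper Bounds

The following lemma controls products of noisy signed measures without using their total variation.

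**Lemma A.1.** *Let $P$ be a probability measure on $\mathcal X$. Let $\widehat\mu_1,\dots,\widehat\mu_n$ be independent copies of $\widehat\mu$, a fixed finite complex linear combination of point masses at random locations, with total mass one. Suppose that every bounded measurable complex $g$ with $Pg=0$ satisfies*
$$|\mathbb E\widehat\mu g|\le b\|g\|_{L^2(P)},\qquad\mathbb E|\widehat\mu g-\mathbb E\widehat\mu g|^2\le\rho\|g\|^2_{L^2(P)}.$$
*If $\xi>0$ and $\gamma:=b^2+\xi+\rho\le1$, then every bounded measurable $\phi$ on $\mathcal X^n$ satisfies*
$$\mathbb E\big|(\widehat\mu_1\otimes\dots\otimes\widehat\mu_n)\phi\big|^2\le e^{nb^2/\xi}\big(|P^n\phi|^2+\gamma\operatorname{Var}_{P^n}\phi\big).$$

*Proof.* Put $A=1+b^2/\xi$. For bounded $g$, write $g_0=g-Pg$ and $Hg=\sqrt A\,Pg+\sqrt\gamma\,g_0$. Since $\widehat\mu g=Pg+\widehat\mu g_0$,
$$\mathbb E|\widehat\mu g|^2\le(|Pg|+b\|g_0\|_2)^2+\rho\|g_0\|_2^2\le A|Pg|^2+\gamma\|g_0\|_2^2=\|Hg\|_2^2.\tag{2}$$
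Let $H_i$ denote $H$ acting on coordinate $i$, and set
$$E_k=\mathbb E\int\Big|\int H_1\cdots H_k\phi\ d\widehat\mu_{k+1}\cdots d\widehat\mu_n\Big|^2dP^k.$$
Fix $x_1,\dots,x_{k-1}$ and condition on $\widehat\mu_{k+1},\dots,\widehat\mu_n$. The operator $H_k$ commutes with integration over the other coordinates, so (2) applied to $\widehat\mu_k$ gives $E_{k-1}\le E_k$. Hence $E_0\le E_n$.

Let $\phi=\sum_{S\subset\{1,\dots,n\}}\phi_S$ be the orthogonal decomposition in which $\phi_S$ is obtained by centering the coordinates in $S$ and integrating out the others. Then
$$E_n=\sum_SA^{n-|S|}\gamma^{|S|}\|\phi_S\|_2^2\le A^n\Big(|P^n\phi|^2+\gamma\sum_{S\ne\emptyset}\|\phi_S\|_2^2\Big).$$
The last sum is the variance of $\phi$, and $A^n\le e^{nb^2/\xi}$. ∎

**Proof of Theorem 3.1.** Fix $\theta_0,t,v$. Write $P=F_{\theta_0}$, $\phi=\phi_{t,v}$ and $p=P^n\phi$. Norms are taken under $P$, and $C$ denotes constants depending on $d,s,L$. Our final choices make $h$, $nh^{2s}$ and $1/R$ smaller than any prescribed constant of this kind.

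*Step 1: interpolation.* For the nodes of the chosen cube, let $u_j=f_{\theta_j}/f_{\theta_0}$. Apply Taylor's formula at $\theta_0$ with integral remainder, and bound the remainder by Minkowski's inequality and Assumption 2.1. The reproducing properties of the weights, together with $\sum_j|w_j|\le\kappa$, give
$$\|u_j-1\|_{4s}\le Ch,\qquad\Big\|\sum_j\pi_ju_j-1\Big\|_2\le Ch^2,\qquad\Big\|\sum_jw_ju_j-1\Big\|_2\le Ch^s.\tag{3}$$

*Step 2: truncation.* Let $e_j=(u_j-2)_+$ and $\tilde u_j=u_j-e_j+Pe_j$. Both $e_j$ and $e_j^2$ are at most $|u_j-1|^{4s}$. Thus $\tilde u_j$ is a probability density relative to $P$, and
$$0\le\tilde u_j\le3,\qquad\|\tilde u_j-u_j\|_1\le Ch^{4s},\qquad\|\tilde u_j-u_j\|_2\le Ch^{2s}.$$
The last two bounds in (3) therefore hold for the $\tilde u_j$ as well. The estimate uses only the $s^dnR$ draws in this cube, and its squared error is at most one. Replacing their laws by $\tilde u_jP$ changes the mean squared error by at most $CnRh^{4s}$. We make this replacement in Steps 3–5.

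*Step 3: the complete average.* For $z\in\mathbb C$, define
$$\widehat\mu_{i,z}=\sum_j\frac{w_{j,z}}R\sum_{r=1}^R\delta_{X_{jir}},\qquad Q(z)=(\widehat\mu_{1,z}\otimes\dots\otimes\widehat\mu_{n,z})\phi.$$
Then $Q$ is a random polynomial. If $Pg=0$ and $|z|\le3$, then
$$\mathbb E\widehat\mu_{i,z}g=P\Big[g\Big(\sum_jw_{j,z}\tilde u_j-1\Big)\Big],\qquad\operatorname{Var}(\widehat\mu_{i,z}g)\le\frac3R\sum_j|w_{j,z}|^2\|g\|_2^2\le\frac CR\|g\|_2^2.$$
So Lemma A.1 applies with $\rho=C/R$ and $b=Ch^2$. At $z=1$ it applies with $b=Ch^s$.

At $z=1$, apply the lemma to $\phi-p$ with $\xi=nb^2$. On $|z|=3$, apply it to $\phi$ with $\xi=1/2$. We obtain
$$\mathbb E(Q(1)-p)^2\le C(nh^{2s}+1/R),\qquad\sup_{|z|=3}\mathbb E|Q(z)|^2\le e^{Cnh^4}.\tag{4}$$

*Step 4: extrapolation.* The residue theorem gives Hermite's formula
$$Q(1)-\sum_{l=0}^m\lambda_lQ(z_l)=\frac1{2\pi\mathrm i}\oint_{|z|=3}\frac{Q(z)}{z-1}\prod_{l=0}^m\frac{1-z_l}{z-z_l}\,dz.$$
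On the circle, $|z-1|\ge2$ and each factor of the product has modulus at most $1/2$. By Minkowski's inequality and (4), the left side has second moment at most $4^{-m}e^{Cnh^4}$.

*Step 5: resampling.* Given the bank, $\widehat p_l$ is an average of $M$ independent variables in $[0,1]$ with mean $Q(z_l)$. Also
$$\sum_l|\lambda_l|\le\sum_{l=0}^m\frac{(m/z_*)^m}{l!\,(m-l)!}=\frac{(2m/z_*)^m}{m!}\le(2e/z_*)^m.$$
Hence $\sum_l\lambda_l(\widehat p_l-Q(z_l))$ has second moment at most $(2e/z_*)^{2m}/M$.

*Step 6: choice of parameters.* Clipping cannot increase the error. For the original simulator we conclude that
$$\mathbb E(\widehat p_{\theta_0}-p)^2\le C\Big(\frac1R+nh^{2s}+nRh^{4s}+4^{-m}e^{Cnh^4}+\frac{(2e/z_*)^{2m}}M\Big).$$
For a large constant $C_1$, take
$$R=\lceil C_1\eta^{-2}\rceil,\qquad m=\lceil C_1(nh^4+\log(1/\eta))\rceil,\qquad M=R\,\lceil2e/z_*\rceil^{2m}.$$
The first, fourth and fifth terms then contribute at most $\eta^2/2$. Since $nRh^{4s}\le R(nh^{2s})^2$, so do the other two, once the constant in the condition on $h$ is large enough. Finally, $N\le s^dh^{-d}nR$ and $T=(m+1)M$ satisfy the stated bounds. ∎

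When $s=2$, the polynomial $Q$ is constant. Step 4 is then unnecessary, and a single batch has resampling variance at most $1/M$. This proves the remark after the theorem.

**Proof of Corollary 3.2.** Condition on the data and $V$, and let $p$ be the exact p-value. Different decisions require $|\widehat p_{\theta_0}-p|\ge|p-\alpha|$. This has conditional probability at most $\min\{1,\eta^2/(p-\alpha)^2\}$. Under the null, $p$ is uniform, and this bound integrates to at most $4\eta$. On the event $p\le\alpha-\gamma$, it is at most $\eta^2/\gamma^2$. ∎

**Proof of the upper bound in Theorem 3.3.** Let $C$ be the constant of Theorem 3.1. Put $\eta=\varepsilon/4$ and $T_0=\eta^{-2C}$. Take the largest $h$ with $1/h$ an integer such that
$$\sqrt n\,h^s\le\eta/C\qquad\text{and}\qquad Cnh^4\le\tfrac12\log T.$$
For $T\ge T_0$, at most $T$ evaluations are used. The error is at most $\varepsilon$ by Corollary 3.2, and $h^{-d}=O\big(n^{d/(2s)}+(n/\log T)^{d/4}\big)$. ∎

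## B Proofs of the Lower Bounds

Put $\alpha_*=\min(\alpha,1-\alpha)$ and $\delta=(\alpha_*-\varepsilon)/7$. Constants may now depend on $\delta$, and $n$ is large. Fix a procedure. We may assume that it makes exactly $N$ calls.

Draw $\theta_0$ uniformly from $\Theta$ and, independently, a shift $\omega$ uniformly from $[0,\sqrt n/\delta]$. In each construction the simulator and statistic are chosen at random and may depend on $(\theta_0,\omega)$. These choices together form the *instance*. The procedure's *view* $W$ consists of $\theta_0$, its random seed and all answers it receives. Its output is a function of $W$.

**Lemma B.1.** *Suppose that, for almost every instance, there is a function $Z$ of $\mathcal D\sim F^n_{\theta_0}$ such that:*

*(i) the law of $Z$ does not depend on the instance, has variance at most $n$, and has no atom of mass above $\delta$;*

*(ii) given the instance, $\mathbb P(\tau(\mathcal D;\theta_0)\ne Z+\omega)\le\delta$.*

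*Suppose also that:*

*(iii) the law of $(W,\omega)$ is within $\delta$ in total variation of that of $(W^\circ,\omega)$, for some $W^\circ$ independent of $\omega$.*

*Then the calibration error exceeds $\varepsilon$ for some instance.*

*Proof.* By (i), $(Z,V)$ is independent of $(W,\omega)$. Let $p^Z$ be the randomized p-value of $Z$, which is uniform, and put $Y=\mathbb I\{p^Z\le\alpha\}$. By (ii), the exact p-value is within $\delta$ of $p^Z$ whenever $\tau=Z+\omega$. So the exact decision differs from $Y$ with probability at most $3\delta$. Changing $V$ moves $p^Z$ by at most $\delta$, so $|\mathbb P(Y=1\mid V)-\alpha|\le\delta$.

On the event $\tau=Z+\omega$, whose failure is already counted above, the procedure's decision is a function of $(W,Z+\omega,V)$. We modify this function's arguments twice. First replace $W$ by $W^\circ$, taken independent of $(Z,V,\omega)$. This changes the probability of disagreeing with $Y$ by at most $\delta$. Next replace $Z+\omega$ by $\mathbb EZ+\omega$. Given $(Z,V,W^\circ)$, these two variables have laws within $\delta|Z-\mathbb EZ|/\sqrt n$ in total variation. On average this costs at most $\delta$.

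The modified decision is independent of $Y$ given $V$, so it disagrees with $Y$ with probability at least $\alpha_*-\delta$. The average calibration error is therefore at least $\alpha_*-6\delta>\varepsilon$. ∎

**Proof of the lower bound in Theorem 3.3.** It suffices to prove a lower bound of the order of each term separately.

*The statistical term.* Let $\psi:\mathbb R^d\to[0,1]$ be smooth, with $\psi(0)=1$ and support in the unit ball. On $\mathcal X=\mathbb R$, set
$$F_\theta=\mathcal N(\mu(\theta),1),\qquad\mu(\theta)=\frac\omega n\,\psi\Big(\frac{\theta-\theta_0}r\Big),\qquad r=C_2n^{-1/(2s)}\le1.$$
The function $\mu$ and its derivatives up to order $s$ are $O(C_2^{-s})$. Each term of $\partial_\theta^kf_\theta/f_{\theta'}$ is a product of one or more derivatives of $\mu$, a Hermite polynomial in $x-\mu(\theta)$, and a Gaussian likelihood ratio. Thus Assumption 2.1 holds when $C_2$ is large.

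In (1), take $\ell(x;0)=1-x$, and $\ell(x;\theta)=0$ for $\theta\ne0$. For $\theta_0\ne0$ this gives $\tau(\mathcal D;\theta_0)=\min\{0,\sum_iX_i-n\}$. Conditions (i) and (ii) hold for large $n$ with $Z=\sum_iX_i-n-\omega\sim\mathcal N(-n,n)$.

Let $W^\circ$ be the view when the simulator is $\mathcal N(0,1)$ at every parameter value. In that run, the requested values $\theta_1,\dots,\theta_N$ are independent of $(\theta_0,\omega)$. Each lies within $r$ of $\theta_0$ with probability at most $(2r)^d$. The statistic is the same in both runs, so the chain rule for relative entropy gives
$$\mathrm{KL}\big((W^\circ,\omega)\,\|\,(W,\omega)\big)=\frac12\sum_{b=1}^N\mathbb E^\circ\mu(\theta_b)^2\le\frac{N(2r)^d}{2n\delta^2}.$$
By Pinsker's inequality, (iii) holds if $N(2r)^d\le4\delta^4n$. Lemma B.1 gives $N^*\ge cn^{1+d/(2s)}$ for every $T$.

*The computational term.* Put
$$a=C_3\sqrt{(\log T)/n},\qquad r=\sqrt{4da},$$
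with $C_3$ so large that, for all $T\ge2$,
$$2Te^{-na^2/32}\le\delta/3\qquad\text{and}\qquad na/4\ge\sqrt n/\delta.\tag{5}$$
If $r>1$, the computational term is $O(n)$ and is covered by the statistical term. Assume $r\le1$, and suppose that
$$8N(2r)^d/n\le\delta/3.\tag{6}$$
We show that the procedure fails. Since $r^{-d}$ is a constant multiple of $(n/\log T)^{d/4}$, this will complete the proof.

*Step 1: the simulator.* Let $\mathcal X=\{1,\dots,K\}$, with $K$ even and $K\ge3(N+n)^2/\delta$. Independently draw $\sigma\in\{-1,1\}^K$ uniformly among vectors with sum zero. Set
$$f_\theta(x)=\frac{1+\mu(\theta)\sigma_x}K,\qquad\mu(\theta)=a-\frac{\|\theta-\theta_0\|_2^2}{4d}.$$
Here $|\mu|\le1/4$, and all derivatives of $\mu$ are at most $1/2$ in absolute value. So Assumption 2.1 holds. Moreover $\mu\le a$ everywhere, and $\mu(\theta)\le0$ when $\|\theta-\theta_0\|_2\ge r$.

*Step 2: the statistic.* Fix distinct $\vartheta_1,\dots,\vartheta_K\in\Theta$, and draw $\vartheta_0$ independently and uniformly from $\Theta$. In (1), take
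$$\ell(x;\vartheta_0)=\sigma_x-\frac a2-\frac\omega n,\qquad\ell(x;\vartheta_k)=n\,\mathbb I\{x=k\}-1\quad(1\le k\le K),$$
and $\ell=0$ at all other parameter values. Let $\tau^\circ$ be the nonrandom statistic obtained by setting $\ell(\cdot\,;\vartheta_0)=0$ instead.

For a data set $D$, let $S(D)$ be the sum of $\sigma_x$ over its entries. Call $D$ *revealing* if its entries are distinct and $S(D)>na/2$. The summed log odds at $\vartheta_0$ equal $S(D)-na/2-\omega$, which is at most $n$. If some entry $k$ is repeated, the sum at $\vartheta_k$ is at least $n$. If $S(D)\le na/2$, the sum at $\vartheta_0$ is at most zero. In either case $\vartheta_0$ does not affect the supremum in (1). Hence
$$\tau(D;\theta)=\tau^\circ(D;\theta)\quad\text{unless }D\text{ is revealing or }\theta=\vartheta_0.\tag{7}$$

*Step 3: the null distribution.* Under $\theta_0$, the variable $S(\mathcal D)$ is a sum of $n$ independent signs with mean $a\le1/4$. Its atoms have mass $O(n^{-1/2})$, so $Z=na/2-S(\mathcal D)$ satisfies (i).

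Almost surely $\theta_0$ is none of the $\vartheta_k$. For data with distinct entries we then have $\tau(\mathcal D;\theta_0)=\min\{0,Z+\omega\}$. By (5), this equals $Z+\omega$ when $S(\mathcal D)\ge3na/4$. Each point has probability at most $2/K$. A union bound and Hoeffding's inequality show that these conditions fail with probability at most $n^2/K+e^{-na^2/32}\le\delta$. This proves (ii).

*Step 4: the queries.* Let $W^\circ$ be the view when the procedure uses the same simulator but its evaluations are answered by $\tau^\circ$. This view is independent of $(\omega,\vartheta_0)$, so that run almost surely never evaluates at $\theta=\vartheta_0$. By (7), the two runs can be coupled to agree until a revealing data set is queried. It remains to bound the probability of such a query in the run with $\tau^\circ$.

Fix the random seed. The simulator outputs $\mathbf x=(x_1,\dots,x_N)$ then determine the requested values $\theta_1,\dots,\theta_N$. Together with $\theta_0$, they also determine all queried data sets. Furthermore,
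$$\mathbb P(\mathbf x\mid\sigma,\theta_0)=K^{-N}\Lambda,\qquad\Lambda=\prod_{b=1}^N\big(1+\mu(\theta_b)\sigma_{x_b}\big).$$
The outputs fail to be distinct with probability at most $N^2/K\le\delta/3$.

Any $q\le N+n$ specified coordinates of $\sigma$ take any specified values with probability at most
$$\prod_{i=0}^{q-1}\frac{K/2}{K-i}\le\frac{2^{-q}}{1-q^2/(2K)}\le2\cdot2^{-q}.$$
Fix $\theta_0$ and a sequence $\mathbf x$ with distinct entries. Then $\Lambda$ is the density, relative to independent fair signs, of a product law $\Pi$. Under $\Pi$, the sign $\sigma_{x_b}$ has mean $\mu(\theta_b)$ and all other signs have mean zero. Therefore, for every event $\mathcal E$ that depends on at most $n$ signs,
$$\mathbb E_\sigma[\Lambda\,\mathbb I_{\mathcal E}]\le2\,\Pi(\mathcal E).\tag{8}$$

Let $\nu$ be the number of $b$ with $\|\theta_b-\theta_0\|_2<r$. For fixed $\mathbf x$, its average over uniform $\theta_0$ is at most $N(2r)^d$. Apply (8) to the sure event, sum over $\mathbf x$, and use Markov's inequality and (6). This gives
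$$\mathbb P(\mathbf x\text{ distinct},\ \nu>n/4)\le8N(2r)^d/n\le\delta/3.$$

If $\nu\le n/4$, at most $n/4$ signs have positive mean under $\Pi$, and each such mean is at most $a$. For any data set $D$ with distinct entries, $S(D)$ is then a sum of $n$ independent signs with total mean at most $na/4$. Hoeffding's inequality gives $\Pi(S(D)>na/2)\le e^{-na^2/32}$. Apply (8) to each of the at most $T$ queries, sum over $\mathbf x$, and average over $\theta_0$. By (5),
$$\mathbb P(\mathbf x\text{ distinct},\ \nu\le n/4,\ \text{some query is revealing})\le2Te^{-na^2/32}\le\delta/3.$$
The three probabilities sum to at most $\delta$ for every seed. This proves (iii), and Lemma B.1 applies. ∎

**Proof of Proposition 2.2.** For the lower bound, let $F_\theta=\mathcal N(\beta\theta,I_d)$, with a constant $\beta>0$ small enough for Assumption 2.1. Let $Z$ be the first coordinate of $\sum_i(X_i-\beta\theta_0)$, and let $\bar X$ be the sample mean. For all $\theta$, define
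$$\tau(\mathcal D;\theta)=(Z+\omega)\,\mathbb I\{\|\bar X-\beta\theta_0\|_\infty\le C_4/\sqrt n\}.$$
Conditions (i) and (ii) hold when $C_4$ is large.

Let $W^\circ$ be the view when every evaluation returns zero. In that run, the list of data sets is independent of $\theta_0$. Each listed data set makes the indicator equal to one with probability at most $(2C_4/(\beta\sqrt n))^d$. If none does, the two runs agree. There are at most $N/n$ data sets, so (iii) holds when $N\le cn^{1+d/2}$.

For the upper bound, simulate $O(\eta^{-2})$ data sets at each point of a grid with spacing $h\le1/L$. Estimate $p_{\theta_0}$ by evaluating $\tau(\cdot\,;\theta_0)$ on those at the nearest node $\theta_j$. As in (3), $\chi^2(F_{\theta_j}\|F_{\theta_0})\le(Ldh)^2$. Relative entropy is at most $\chi^2$, so Pinsker's inequality bounds the total variation between the $n$-fold products by $\sqrt n\,Ldh$. Taking $h$ to be a small multiple of $\eta/\sqrt n$ gives mean squared error at most $\eta^2$. With $\eta=\varepsilon/4$, the proof of Corollary 3.2 gives calibration error at most $\varepsilon$, using $O(n^{1+d/2})$ calls. ∎
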